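# Stiffness, memory and precision in interior point methods for linear programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Cartis and Hauser suggested that stiffness governs the complexity of interior point methods, and that vector fields other than Newton's might solve linear programs in polynomial time. Their iteration bound can be exponential in the input length. We prove two precise forms of their suggestion.

First, nonstiffness on the central path is sufficient. Suppose that the fields vanish on the path, that the Euler map has spectral radius at most $1-1/\mathrm{poly}$ there, and that their first two derivatives are at most $2^{\mathrm{poly}}$ within distance $2^{-\mathrm{poly}}$ of it. Then forward Euler, combined with a fixed extrapolation formula, solves the problem with polynomially many field evaluations. The same scheme is polynomial with restarted Fletcher–Reeves as its inner iteration.

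Second, we determine what stiffness costs an explicit method. Suppose a method stores $\nu$ vectors, combines them linearly, and evaluates the linearised barrier gradient with worst-case relative error $2^{-t}$. Halving the error in a Newton system of order $m$ and condition number $\kappa$ can then require $\Omega\big(2^{c\sqrt{m\log\kappa/(\nu t)}}\big)$ evaluations, for an absolute constant $c>0$, provided $m\ge 2\nu+4$ and $t\ge\log_2\kappa\ge 8m/\nu$. Conversely, for $\nu$ between an absolute constant and $m$, $O(m^3)$ evaluations suffice once $\nu t$ exceeds a constant multiple of $m\log(m\kappa)$.

## 1 Introduction

A path-following method for Linear Programming (LP) can be viewed as forward Euler applied to a family of vector fields whose equilibria trace the central path. Cartis and Hauser [1] sought minimal conditions under which such a family gives an efficient algorithm. They required the Euler map at parameter $\mu$ to contract a Euclidean ball of radius $\rho\mu$ towards the path, and called such balls Linearly-Scaled Domains of Attraction (LSDA). Their iteration bound is proportional to $C/\rho$, where $C$ bounds the speed of the path. Since the balls must fit inside the positive orthant, rescaling one variable can make this ratio exponential in the input length.

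We show that the size of the domain of attraction hardly matters. If the starting point for each $\mu$ is extrapolated from sufficiently many earlier iterates, the complexity depends on the radius only through its logarithm (Theorem 3.1). Exponentially small domains are therefore admissible, and a local convergence theorem with reasonable constants becomes a global polynomial bound. In particular, under very generous bounds on derivatives, it suffices to examine the eigenvalues of the Jacobian at the equilibrium (Theorem 3.3). The same principle applies to the nonlinear conjugate gradient method on the barrier function (Theorem 4.2).

The last result uses a stiff field, the barrier gradient, and pays for it with very long numbers. We prove that for the linearised field this price is unavoidable (Theorem 5.1). Consider any method that combines $\nu$ stored vectors and field values linearly, with arbitrary coefficients. In the range of parameters given in the abstract, a polynomial number of evaluations requires, up to logarithmic factors,

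$$(\text{vectors stored})\times(\text{bits of accuracy})\ \gtrsim\ m\log\kappa .$$

A matching algorithm shows that this threshold is sharp up to those factors (Theorem 5.2). The storage it represents, about $m^2\log\kappa$ bits, is that of a dense factorization. With the $O(\log\kappa)$ bits that suffice for a direct solver and a bounded number of vectors, $2^{\Omega(\sqrt m)}$ evaluations can be necessary.

Extrapolation along barrier trajectories goes back to Fiacco and McCormick [4]. High-order interior point methods such as [10] obtain Taylor coefficients from Newton systems, whereas our predictor uses only past iterates. Polynomial bounds are known for particular nonstandard directions, including alternating Newton and Broyden steps [6], a smoothing Newton method [3], and gradient steps with a dense adaptive preconditioner [16]. Each has its own global analysis. Ours applies to a general class of fields and gives larger exponents; it does not improve the best running time for LP.

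The closest precedents for the lower bound concern finite-precision conjugate gradients. Greenbaum [7] related that method to exact iteration on a larger matrix with clustered eigenvalues. Musco, Musco and Sidford [11] bounded from below the degree of polynomials that are small on such clusters. As Kelner [9] points out, these results are not lower bounds on convergence. We use Greenbaum's correspondence in the opposite direction, and for all methods with limited memory at once.

**Notations.** The Euclidean norm and its operator norm are written $\|\cdot\|$, and $\|y\|_H^2:=y^\top Hy$. The vector of ones is $\mathbf 1$, the componentwise product is $\circ$, and $X:=\mathrm{diag}(x)$. We write $\log$ for the logarithm to base 2. All implied constants are absolute.

## 2 Preliminary results on the central path

Let $A$ be an $m\times n$ matrix of full row rank, with smallest singular value $\sigma$. We consider

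$$\min\ c^\top x\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{P}$$

$$\max\ b^\top y\quad\text{subject to}\quad A^\top y+s=c,\ s\ge0, \tag{D}$$

and assume that both problems are strictly feasible. For $\mu>0$, the central point $w(\mu)=(x(\mu),y(\mu),s(\mu))$ is the unique strictly feasible triple with $x\circ s=\mu\mathbf 1$ [17]. Fix an initial parameter $\bar\mu>0$ and a number $R\ge1$ with

$$R\ \ge\ 3n^{3/2}\big(\|x(\bar\mu)\|_\infty+(1+\sigma^{-1})\|s(\bar\mu)\|_\infty\big). \tag{2.1}$$

The first lemma is a quantitative form of the well-known analyticity of the path.

**Lemma 2.1** *Let $0<\mu\le\bar\mu$. Then $w$ extends holomorphically to the disc $|\zeta/\mu-1|<3/(8\sqrt n)$, where it satisfies*

$$\|w(\zeta)-w(\mu)\|\le R\,|\zeta/\mu-1|. \tag{2.2}$$

**Proof.** Put $t:=\zeta/\mu-1$, and let $P$ be the orthogonal projector onto the null space of $AX(\mu)$. On the ball $\|a\|\le1/2$ of $\mathbb C^n$, consider the map

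$$a\mapsto t\mathbf 1-(Pa)\circ((I-P)a).$$

Since $\|Pa\|^2+\|(I-P)a\|^2=\|a\|^2$, the quadratic term has norm at most $\|a\|^2/2\le\|a\|/4$, and its derivative has norm at most $\|a\|\le1/2$. The map is thus a contraction of the ball. Its fixed point $a(t)$ is a uniform limit of real polynomials in $t$, and $\|a(t)\|\le\frac43\sqrt n\,|t|$.

Define $x:=X(\mu)(\mathbf 1+Pa)$ and $s:=S(\mu)(\mathbf 1+(I-P)a)$. Then $Ax=b$ and $x\circ s=\zeta\mathbf 1$. Moreover, $s-s(\mu)$ lies in the range of $A^\top$, which determines $y$ with $\|y-y(\mu)\|\le\|s-s(\mu)\|/\sigma$. For real $t$, both $x$ and $s$ are positive, so $(x,y,s)=w(\zeta)$.

Finally, $x(\mu)-x(\bar\mu)$ is orthogonal to $s(\mu)-s(\bar\mu)$. Hence $x(\mu)^\top s(\bar\mu)+s(\mu)^\top x(\bar\mu)\le2n\bar\mu$, which gives

$$x(\mu)\le2n\,x(\bar\mu),\qquad s(\mu)\le2n\,s(\bar\mu). \tag{2.3}$$

Together with (2.1) and the bound on $a(t)$, this proves (2.2). □

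From now on, $z(\mu)$ stands for any one of $x(\mu)$, $y(\mu)$ and $w(\mu)$. We use the parametrization

$$Z(\tau):=z\big(\bar\mu/(1+e^\tau)\big),\qquad\tau\in\mathbb R .$$

It is almost constant in the distant past, so a multistep formula can be started from a single point.

**Lemma 2.2** *For all real $\tau$, we have $\|Z(\tau)-z(\bar\mu)\|\le Re^\tau$. If $q\ge1$ is an integer and $0<h\le1/(16q\sqrt n)$, then*

$$\Big\|\sum_{j=0}^q(-1)^j\binom qj Z(\tau-jh)\Big\|\le2^{-q}R. \tag{2.4}$$

**Proof.** By (2.2), $\|\dot z(\mu)\|\le R/\mu$. Integrating gives $\|Z(\tau)-z(\bar\mu)\|\le R\ln(1+e^\tau)\le Re^\tau$.

Let $\delta:=1/(8\sqrt n)$, and let $\tau'$ be complex with $|\tau'-\tau|\le\delta$. The number $\omega:=(e^{\tau'}-e^\tau)/(1+e^\tau)$ has modulus at most $e^\delta-1\le1.1\delta$. The ratio of the two barrier parameters is $1/(1+\omega)$, which is within $2\delta$ of 1. By Lemma 2.1, $Z$ is holomorphic on this disc, with $\|Z(\tau')-Z(\tau)\|\le R$.

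Cauchy's estimate now gives $\|Z^{(q)}\|\le q!\,R\,\delta^{-q}$ on the real line. The sum in (2.4) is $h^q$ times an average of $Z^{(q)}$, so its norm is at most $R(qh/\delta)^q\le2^{-q}R$. □

## 3 A generic MultiStep Path-following (MSP) algorithm

Let $\mathcal A$ be an affine space of dimension $d\ge1$ containing the path $z(\mu)$. Examples are $\{x:Ax=b\}$ for the primal path and $\mathbb R^m$ for the dual path. Given a tolerance $\epsilon\in(0,\bar\mu)$ and a radius $r\in(0,1]$, set

$$q:=\lceil\log(2R/r)\rceil,\qquad\eta:=2^{-q-2}r,\qquad\gamma:=1+\frac1{16q\lceil\sqrt n\,\rceil}, \tag{3.1}$$

$$\mu_k:=\frac{\bar\mu}{1+2^{-2q-1}\gamma^k},\qquad k\in\mathbb Z. \tag{3.2}$$

A *corrector of radius $r$* is any procedure that, given $\mu\in[\epsilon/2,\bar\mu]$ and a point of $\mathcal A$ within distance $r$ of $z(\mu)$, returns a point of $\mathcal A$ within distance $\eta$ of $z(\mu)$.

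**Algorithm MSP.** A point of $\mathcal A$ within distance $r$ of $z(\bar\mu)$ is given. Correct it at $\bar\mu$ to obtain $z_0$. Set $z_{-1}=\dots=z_{1-q}:=z_0$ and $k:=1$.

*Step 1:* Compute $\displaystyle\hat z_k:=\sum_{j=1}^q(-1)^{j+1}\binom qj z_{k-j}$.

*Step 2:* Apply the corrector at $\mu_k$ to $\hat z_k$, and call the result $z_k$.

*Step 3:* If $\mu_k\le\epsilon$, stop. Otherwise increase $k$ by one and return to Step 1. ◇

**Theorem 3.1** *With any corrector of radius $r$, Algorithm MSP is well defined, and $\|z_k-z(\mu_k)\|\le\eta$ for all $k\ge1$ that it reaches. The number of outer iterations is at most*

$$1+16q\lceil\sqrt n\,\rceil\big(2q+1+\log(\bar\mu/\epsilon)\big). \tag{3.3}$$

**Proof.** The points $z(\mu_k)$ are values of $Z$ on a grid of spacing $\ln\gamma\le1/(16q\sqrt n)$. We show by induction that $\|z_k-z(\mu_k)\|\le2\eta$. For $k\le0$, this follows from the first part of Lemma 2.2, since $2^{-2q-1}R\le\eta$.

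Let $k\ge1$. The coefficients in Step 1 sum to one, so $\hat z_k\in\mathcal A$. Their absolute values sum to less than $2^q$. Thus (2.4) gives

$$\|\hat z_k-z(\mu_k)\|\le2^{-q}R+2^q\cdot2\eta\le r .$$

Also $\mu_k\ge\epsilon/2$ up to termination, because $\mu_1\ge\bar\mu/2$ and $\mu_k\ge\mu_{k-1}/\gamma$. The corrector therefore applies and reduces the error to $\eta$.

The algorithm has stopped once $\gamma^k\ge2^{2q+1}\bar\mu/\epsilon$. Since $\log\gamma\ge\gamma-1$, we obtain (3.3). □

The LSDA condition of [1] asks that $\|z+v_\mu(z)-z(\mu)\|\le\beta\|z-z(\mu)\|$ whenever $\|z-z(\mu)\|<\rho\mu$, for a fixed $\beta\in(0,1)$. In that case, $\lceil(q+2)/\log(1/\beta)\rceil$ Euler steps form a corrector of radius $r=\min\{1,\rho\epsilon/4\}$.

**Corollary 3.2** *For any LSDA family whose equilibria form the central path, Algorithm MSP terminates after*

$$O\Big(\frac{\sqrt n\,q^2\,(q+\log(\bar\mu/\epsilon))}{1-\beta}\Big) \tag{3.4}$$

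*field evaluations, where $q=O\big(\log(2R+R/(\rho\epsilon))\big)$.*

### 3.1 On fields that are nonstiff at their equilibria

We now replace contraction on a ball by a condition on eigenvalues at one point. The local part of the argument is a quantitative version of Ostrowski's theorem [12]. The fields take values in the linear space parallel to $\mathcal A$, and derivatives are taken within $\mathcal A$.

**Theorem 3.3** *Let $\Lambda\ge1$ and $\beta\in[0,1)$. Suppose that, for each $\mu\in[\epsilon/2,\bar\mu]$:*

1. *$v_\mu(z(\mu))=0$ and $\|Dv_\mu(z(\mu))\|\le\Lambda$;*
2. *$Dv_\mu$ exists and is $\Lambda$-Lipschitz within distance $1/\Lambda$ of $z(\mu)$;*
3. *every eigenvalue of $I+Dv_\mu(z(\mu))$ has modulus at most $\beta$.*

*Then there is an explicit radius $r$, with*

$$q=O\Big(\log R+d\log\frac{8d\Lambda}{1-\beta}\Big), \tag{3.5}$$

*for which $\lceil(4q+6)/(1-\beta)\rceil$ steps $z\mapsto z+v_\mu(z)$ form a corrector. This remains true if each step is computed in $\mathcal A$ with an error of at most $2^{-4q-4}$. The total number of field evaluations in Algorithm MSP is bounded by (3.4).*

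**Proof.** Put

$$\theta:=\frac{1-\beta}{8d\Lambda},\qquad K:=\theta^{-d},\qquad r:=\frac{1-\beta}{2\Lambda K^2}.$$

This gives (3.5), and each of $K$, $1/r$ and $1/(1-\beta)$ is at most $2^q$.

Write $J:=I+Dv_\mu(z(\mu))$ in Schur form $U(D+N)U^*$, with $D$ diagonal and $N$ strictly upper triangular. Let $T:=\mathrm{diag}(1,\theta,\dots,\theta^{d-1})$. The Frobenius norm of $N$ is at most $2\Lambda\sqrt d$, so $\|T^{-1}NT\|\le(1-\beta)/4$. The norm $|e|:=\|T^{-1}U^*e\|$ therefore satisfies

$$\|e\|\le|e|\le K\|e\|,\qquad|Je|\le\Big(\beta+\frac{1-\beta}4\Big)|e| .$$

Let $e_l$ be the error after $l$ Euler steps. If $|e_l|\le Kr$, the Taylor remainder has norm at most $K\Lambda|e_l|^2/2\le(1-\beta)|e_l|/4$. The permitted rounding error is at most $(1-\beta)\eta/(4K)$. Hence

$$|e_{l+1}|\le\frac{1+\beta}2|e_l|+\frac{1-\beta}4\eta .$$

Since $|e_0|\le Kr$, all the errors stay in this ball, and

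$$|e_l|\le\Big(\frac{1+\beta}2\Big)^lKr+\frac\eta2 .$$

As $2Kr/\eta\le2^{2q+3}$, the stated number of steps gives $\|e_l\|\le\eta$. Theorem 3.1 completes the proof. □

To interpret this result, take an LP with integer data of length $L$. Its self-dual embedding [14], written in the form (P), has the known central point $x=s=\mathbf 1$, $y=\mathbf 1$ at $\bar\mu=1$, and has $\sigma\ge1$. Thus $R=9n^{3/2}$ is admissible. An exact solution of the original problem, or a proof that none exists, can be recovered in polynomial time from a $2^{-O(L)}$ approximation to a central point with $\mu=2^{-O(L)}$ [14, 17]. Any smaller $r$ also works in the proof above, so this accuracy is available.

Consequently, *if $\log\Lambda$ and $1/(1-\beta)$ are polynomial in $L$, the LP is solved with polynomially many field evaluations*. If the fields act on the whole space and can be evaluated to any number of bits in polynomial time, rounding the iterates gives a polynomial-time algorithm.

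When $-Dv_\mu(z(\mu))$ has positive eigenvalues and the field is scaled so that the largest is 1, the factor $1/(1-\beta)$ is exactly the stiffness ratio. When $v_\mu$ is the Newton field of a smooth reformulation of the central path equations with nonsingular Jacobian, we have $\beta=0$.

## 4 A choice of corrector built from the gradient field

We take $z(\mu)=y(\mu)$ and the dual barrier function

$$f_\mu(y):=-\frac{b^\top y}\mu-\sum_{i=1}^n\ln(c-A^\top y)_i .$$

Its gradient $g_\mu$ costs one product with $A$ and one with $A^\top$. By (2.3) and $x\circ s=\mu\mathbf 1$, the slacks on the path are bounded above and below for $\mu\in[\epsilon/2,\bar\mu]$. Hence there is $\Lambda\ge2$ such that the Hessian $H$ at $y(\mu)$ has its spectrum in $[1/\Lambda,\Lambda]$, and

$$\|g_\mu(y)-H(y-y(\mu))\|\le\Lambda\|y-y(\mu)\|^2\quad\text{for }\|y-y(\mu)\|\le1/\Lambda. \tag{4.1}$$

For the embedded problem of Section 3.1, $\log\Lambda=O(L)$.

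A *cycle* is the Fletcher–Reeves iteration [5] with a secant stepsize. It starts from $y_0$, $g_0:=g_\mu(y_0)$ and $d_0:=-g_0$, and computes

$$y_{j+1}:=y_j+\frac{\|g_j\|^2}{d_j^\top(g_\mu(y_j+d_j)-g_j)}\,d_j,\qquad g_{j+1}:=g_\mu(y_{j+1}),\qquad d_{j+1}:=-g_{j+1}+\frac{\|g_{j+1}\|^2}{\|g_j\|^2}\,d_j. \tag{4.2}$$

It ends when $\|g_{j+1}\|\le\|g_0\|/2$. We allow every computed vector to carry an error of norm at most $\xi$. The next lemma quantifies the local convergence of restarted conjugate gradients, studied by Cohen [2].

**Lemma 4.1** *There is an absolute constant $c_0\ge6$ with the following property. Let $\Gamma:=(m\Lambda)^{c_0m}$ and $\delta:=\|y_0-y(\mu)\|>0$. If $\Gamma\xi\le\delta\le1/\Gamma$, the cycle is well defined and ends within $m$ steps, at distance at most $2\Lambda^2\delta$ from $y(\mu)$.*

**Proof.** Move $y(\mu)$ to the origin and divide all vectors by $\|Hy_0\|\in[\delta/\Lambda,\Lambda\delta]$. This preserves the form of (4.2).

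Let $\bar y_j,\bar g_j,\bar d_j$ be generated from $y_0$ without errors, with $g_\mu(y)$ replaced by $Hy$. These are the linear conjugate gradient iterates, with $\|\bar g_0\|=1$. So the first index $j^*$ with $\|\bar g_{j^*}\|\le1/4$ is at most $m$. Since $\|\bar y_j\|_H$ decreases, we have $\|\bar y_j\|,\|\bar g_j\|\le\Lambda$. For $j<j^*$, the identities

$$\bar d_j=-\|\bar g_j\|^2\sum_{i\le j}\frac{\bar g_i}{\|\bar g_i\|^2},\qquad\bar d_j^\top\bar g_j=-\|\bar g_j\|^2$$

give $1/4\le\|\bar d_j\|\le4m\Lambda^2$. Both denominators in (4.2) are then at least $1/(16\Lambda)$.

Thus one step is a fixed rational expression whose arguments and reciprocal denominators are bounded by $(m\Lambda)^{O(1)}$. Let $E_j$ be the largest distance between $y_j,g_j,d_j$ and their exact counterparts. Let $\omega$ bound the perturbations caused by rounding and by nonlinearity. Then there is $B=(m\Lambda)^{O(1)}$, $B\ge10$, such that

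$$E_0\le2\omega,\qquad E_{j+1}\le B\max\{E_j,\omega\}\quad\text{whenever }j<j^*\text{ and }\max\{E_j,\omega\}\le1/B .$$

By (4.1), in the scaled variables we may take $\omega=(m\Lambda)^{O(1)}(\delta+\xi/\delta)\le(m\Lambda)^{O(1)}/\Gamma$. For large $c_0$, all evaluation points lie in the ball of (4.1), and $E_j\le2B^m\omega\le1/B$ for $j\le j^*$. If the cycle reaches $j^*$, then $\|g_{j^*}\|\le0.35<\|g_0\|/2$, so it ends there. Its last point has scaled norm at most $2\Lambda$, which gives the distance bound. □

**Theorem 4.2** *Let $r:=1/(8\Lambda^2\Gamma)$, $\tau:=\eta/(4\Lambda)$ and $\xi\le\tau/(4\Lambda\Gamma)$. Repeating cycles until the computed gradient has norm at most $\tau$ is a corrector of radius $r$ that uses $O(mq)$ gradient evaluations. In particular, Algorithm MSP with this corrector solves the embedded LP of Section 3.1 with $O(n^{9/2}L^3)$ gradient evaluations, on vectors with $O(nL)$-bit entries.*

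**Proof.** Within distance $1/(2\Lambda^2)$ of $y(\mu)$, inequality (4.1) gives

$$\|y-y(\mu)\|/(2\Lambda)\le\|g_\mu(y)\|\le2\Lambda\|y-y(\mu)\|. \tag{4.3}$$

The first computed gradient has norm at most $3\Lambda r$. Whenever Lemma 4.1 applies, the cycle halves this norm and ends where (4.3) holds. So every cycle starts with $\delta\le8\Lambda^2r=1/\Gamma$. While the computed norm exceeds $\tau$, we also have $\delta\ge\tau/(4\Lambda)\ge\Gamma\xi$. Thus the lemma applies throughout.

After $O(q)$ cycles, the computed norm is at most $\tau$, and the distance to $y(\mu)$ is at most $4\Lambda\tau=\eta$. For the embedded problem $q=O(nL)$, and (3.3) gives the total. □

## 5 On the cost of stiffness in inexact arithmetic

The corrector of Section 4 keeps a bounded number of vectors, but needs about $m$ times as many digits as a direct solver. We now examine whether another use of the gradient field could do better.

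Linearising the negative gradient gives a field $y\mapsto g-Hy$ on $\mathbb R^m$, with $H$ positive definite. Its equilibrium $H^{-1}g$ is the Newton step, and its stiffness ratio is the condition number $\kappa$ of $H$.

An *explicit method with $\nu$ registers and $t$ bits* has access to $g$ and to $\nu$ vectors, initially zero. Each operation overwrites a register with one of the following:

- an exact linear combination of $g$ and the registers;
- a *product*, meaning a vector $p$ with $\|p-Hv\|\le2^{-t}\|Hv\|$, where $v$ is a register.

The coefficients may be chosen in any way, even with full knowledge of $H$ and of all earlier vectors. The method does not control the errors in its products. It *succeeds* when some register $y$ satisfies

$$\|y-H^{-1}g\|_H\le\tfrac12\|H^{-1}g\|_H. \tag{5.1}$$

This class contains forward Euler with arbitrary stepsizes, and explicit Runge–Kutta and multistep schemes. It also contains the unpreconditioned forms of conjugate gradients, restarted GMRES, Anderson acceleration and limited-memory BFGS. It excludes operations on individual coordinates, such as those in Kelner's modular algorithm [9].

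### 5.1 A lower bound for all explicit methods

**Theorem 5.1** *Let $m\ge2(\nu+2)$ and $t\ge\log\kappa\ge8m/(\nu+2)$. There are a positive definite $H$ with condition number $\kappa$, a vector $g$, and an admissible rule for the errors, such that every explicit method with $\nu$ registers and $t$ bits that succeeds after $T$ products has*

$$\log(T+1)\ \ge\ \frac1{32}\sqrt{\frac{m\log\kappa}{(\nu+2)\,t}}\ -\ 3. \tag{5.2}$$

**Proof.** *The instance.* Put

$$k:=\Big\lfloor\frac m{\nu+2}\Big\rfloor\ge2,\qquad\theta:=\kappa^{1/(2k-2)}\ge16,\qquad u:=2^{-t}\le\theta^{-2}.$$

Split $\mathbb R^m$ into coordinate subspaces $E_0,\dots,E_{k-1}$, each of dimension at least $\nu+2$. Let $H$ act on $E_j$ as multiplication by $\lambda_j:=\theta^{2j}$. Let the component $g_j$ of $g$ in $E_j$ have norm $2k$ for $j=0$, and norm $\theta^j$ for $j\ge1$.

For a real polynomial $Y(\lambda)$, let $\|Y\|_j$ be its root mean square over $I_j:=[\lambda_j,(1+u)\lambda_j]$. This norm comes from an inner product.

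*The errors.* We attach a polynomial to each register, initially zero. Let $V$ be the span of these polynomials and the constant 1, so that $\dim V\le\nu+1$. We maintain linear isometries $U_j:(V,\|\cdot\|_j)\to E_j$ with $U_j1=g_j/\|g_j\|$, such that the register with polynomial $Y$ holds

$$\sum_j\|g_j\|\,U_jY .$$

Linear combinations preserve this description. Suppose that a product with this register is requested. Since $\dim E_j\ge\nu+2$, each $U_j$ extends isometrically to $V+\mathrm{span}\{\lambda Y\}$. We return $\sum_j\|g_j\|U_j(\lambda Y)$. This is admissible, because

$$\|U_j(\lambda Y)-\lambda_jU_jY\|=\|(\lambda-\lambda_j)Y\|_j\le u\lambda_j\|U_jY\|$$

for every $j$. After each overwrite we restrict the isometries to the new $V$. Thus, after $T$ products, every register carries a polynomial of degree at most $T$.

*The residual polynomial.* Suppose that the register with polynomial $Y$ satisfies (5.1). Then

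$$4k^2\|1-\lambda_0Y\|_0^2+\sum_{j\ge1}\|1-\lambda_jY\|_j^2\le\frac{4k^2+k-1}4\le\frac{17}{16}k^2 .$$

Let $Q:=1-\lambda Y$. We have $Q(0)=1$, $\deg Q\le T+1$ and $\|Q\|_j\le(1+u)\|1-\lambda_jY\|_j+u$. Therefore

$$\|Q\|_0\le0.6,\qquad\|Q\|_j\le2k\quad(0\le j<k). \tag{5.3}$$

*Counting roots.* Write $Q=\prod(1-\lambda/\zeta)$ over its complex roots. A root has class 0 if $|\zeta|<\theta$, and class $i\ge1$ if $\theta^{2i-1}\le|\zeta|<\theta^{2i+1}$. Let $n_i$ be the number of roots of class $i$. For such a root, the mean of $\ln|1-\lambda/\zeta|$ over $I_j$ is at least

$$\tfrac12(j-i)\ln\theta\quad\text{if }i<j,\qquad-M\quad\text{if }i=j,\qquad-2\theta^{j-i}\quad\text{if }i>j,$$

where $M:=\ln(6\theta/u)\ge2$. The first case follows from $|\lambda/\zeta|\ge\theta^{j-i}$, and the last from $|\lambda/\zeta|\le(1+u)\theta^{j-i}$. For the middle case, the mean of $\ln|\lambda-\zeta|$ over an interval of length $u\lambda_j$ is at least $\ln(u\lambda_j/2)-1$, while $|\zeta|<\theta\lambda_j$.

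Define

$$N_j:=\sum_{i\le j}n_i,\qquad F_j:=\sum_{i>j}n_i\theta^{j-i},\qquad W_j:=N_j+F_j\le\deg Q .$$

By Jensen's inequality, the mean of $\ln|Q|$ over $I_j$ is at most $\ln\|Q\|_j$. Hence

$$Mn_j+2F_j\ \ge\ \tfrac12\ln\theta\sum_{i<j}(j-i)n_i-\ln\|Q\|_j. \tag{5.4}$$

For $j=0$, (5.3) and (5.4) show that $n_0\ge1$ or $F_0\ge1/4$. Thus $W_0\ge1/4$. The definitions also give

$$W_{j+1}-W_j=(\theta-1)F_j=(1-\theta^{-1})(n_{j+1}+F_{j+1})\ge0. \tag{5.5}$$

*Doubling.* Let $a:=\sqrt{(k-1)t/\log\kappa}\ge\sqrt{k-1}$ and $\ell:=\lceil8a\rceil\le9a$. Since $6\theta\le1/u$, we have $M\le4a^2\ln\theta$. Also $\ell\ln\theta\ge4\ln(2k)$. We claim that

$$W_{j+2\ell}\ge2W_j\qquad\text{whenever }j+2\ell\le k-1. \tag{5.6}$$

If $F_j\ge N_j$, then (5.5) already gives $W_{j+1}\ge2W_j$. Otherwise $N_j\ge1$ and $N_j>W_j/2$. For each of the $\ell$ indices $l$ with $j+\ell<l\le j+2\ell$, (5.3) and (5.4) yield

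$$M(n_l+F_l)\ge\tfrac12\ell N_j\ln\theta-\ln(2k)\ge\tfrac14\ell N_j\ln\theta\ge\tfrac18\ell W_j\ln\theta .$$

Summing the corresponding increments (5.5), we find

$$W_{j+2\ell}-W_j\ge\frac{\ell^2\ln\theta}{16M}\,W_j\ge W_j,$$

which proves (5.6). Consequently $\log(T+1)\ge\log W_{k-1}\ge(k-1)/(18a)-3$. Since $k-1\ge m/(3(\nu+2))$, this implies (5.2). □

The instance is a barrier Newton system. Consider maximizing $g^\top y$ subject to $|\theta^jy_i|\le1$ for each coordinate $i$ of $E_j$. At the analytic centre $y=0$, the function $f_\mu$ has gradient $-g/\mu$ and Hessian $2H$. The box may be rotated arbitrarily, so the diagonal form of $H$ is immaterial.

For LP, the theorem concerns the linearised field, and we make no claim about methods that exploit the nonlinearity of the barrier. For a single ellipsoidal constraint this restriction disappears. The gradient of $-\ln(1-y^\top Hy)$ is everywhere a multiple of $Hy$. Any feasible point that attains $7/8$ of the maximum of $g^\top y$ has a multiple satisfying (5.1). So (5.2) also bounds the number of barrier gradients that an explicit method needs to find such a point.

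### 5.2 A method that attains the threshold

We use the Lanczos process, with reorthogonalization of consecutive pairs as in [15] and recomputation from checkpoints as in [8]. A similar relation between precision and the length of a recurrence appears in the block Krylov method of Peng and Vempala [13].

**Theorem 5.2** *There are absolute constants $\nu_0$ and $c_1$ with the following property. Let the spectrum of $H$ lie in a known interval with endpoint ratio $\kappa\ge2$. If $\nu\ge\nu_0$ and*

$$t\ge c_1(1+m/\nu)\log(m\kappa),$$

*then an explicit method with $\nu$ registers and $t$ bits succeeds after $O(m^3)$ products, for all admissible errors. Its coefficients are computed from inner products of $g$ and the registers.*

**Proof.** We may assume that $\|g\|=1$ and that the spectrum lies in $[1/\kappa,1]$. Put

$$\ell:=2+\lceil4m/\nu\rceil,\qquad\tau:=1/(100\kappa^2),\qquad B:=(m\kappa)^{c_2},\qquad\delta:=B^{-\ell-1},$$

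where $c_2$ is a sufficiently large absolute constant. Choose $c_1$ so that $u:=2^{-t}\le B^{-2\ell-3}$.

We define vectors $p_0:=g,p_1,p_2,\dots$. Only the *checkpoints*, whose index is 0 or 1 modulo $\ell$, are stored. They occupy at most $\nu/2+2$ registers. The other vectors are defined by exact formulas and are recomputed approximately when needed.

Let $P_j$ be the orthogonal projector onto $S_j:=\mathrm{span}\{p_0,\dots,p_j\}$, with $P_{-1}:=0$, and put $\omega_j:=\|P_{j-1}p_j\|+\big|\|p_j\|-1\big|$. At stage $j$ we maintain three properties:

(a) $\omega_i\le1/B$ for $i\le j$;

(b) $Hp_i$ is within distance $\delta$ of $S_{i+1}$ for $i<j$;

(c) each $p_i$, $i\le j$, can be recomputed with error at most $B^\ell u$, using at most $\ell$ products and a bounded number of working registers.

By (a), the matrix $[p_0,\dots,p_j]$ has its singular values in $[1/2,2]$. By (c), we can therefore compute all inner products among the $p_i$ and $Hp_i$, and the vector $v:=(I-P_j)Hp_j$, with error at most $B^{\ell+1}u\le\tau\delta$. Let $\tilde v$ be the computed value of $v$. We stop if $\|\tilde v\|\le2\tau$. Otherwise $\|v\|\ge\tau$, and there are two cases.

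If $j+1$ is a checkpoint, we store $p_{j+1}:=\tilde v/\|\tilde v\|$. Then $\omega_{j+1}\le\delta$, and (b) and (c) are immediate.

If $j+1$ is not a checkpoint, we define

$$p_{j+1}:=(Hp_j-\alpha p_j-\alpha'p_{j-1})/\alpha''. \tag{5.7}$$

Here $\alpha$, $\alpha'$ and $\alpha''$ are computed values, accurate to $\tau\delta$, of $p_j^\top Hp_j$, of $p_{j-1}^\top Hp_j$, and of the norm of the numerator. That norm is at least $\|v\|\ge\tau$. Property (b) holds with distance zero.

The inner product of the numerator with each $p_i$, $i\le j$, is $O(\omega_j+\omega_{j-1}+\delta)$. For $i=j-1$ and $i=j$, this follows from the choice of $\alpha'$ and $\alpha$. For $i\le j-2$, it follows from $p_i^\top Hp_j=(Hp_i)^\top p_j$ and (b). Hence

$$\omega_{j+1}\le B\max\{\omega_j,\omega_{j-1},\delta\}.$$

Fewer than $\ell$ such steps follow each pair of checkpoints, so $\omega_{j+1}\le B^\ell\delta=1/B$, which is (a). Rerunning (5.7) from that pair multiplies errors by at most $B$ per step, which gives (c).

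The process stops by $j=m-1$, since then $v=0$. At termination $\|v\|\le3\tau$, and with (b) this gives $\|(I-P_j)HP_j\|\le8\tau$. Let $y\in S_j$ solve $P_jHy=g$. Then $\|y\|\le\kappa$, so $\|Hy-g\|\le8\tau\kappa$ and

$$\|y-H^{-1}g\|_H\le8\tau\kappa^{3/2}\le0.08\,\|H^{-1}g\|_H .$$

The coordinates of $y$ in the basis $(p_i)$ solve a system with entries $p_i^\top Hp_l$ and condition number at most $16\kappa$. Computing them and assembling $y$ by (c) adds an error below $0.1$, so (5.1) holds.

Each of the at most $m$ stages uses $O(m\ell)$ products, and $\ell=O(m)$. □

## 6 Conclusions

A family of vector fields that is nonstiff on the central path, and whose derivatives are at most exponentially large in an exponentially small neighbourhood of it, solves LP with polynomially many evaluations. For the stiff, linearised gradient field under worst-case errors, a budget of $T\ge2$ evaluations requires $\nu t=\Omega(m\log\kappa/\log^2T)$ in the range of Theorem 5.1. Conversely, $\nu t=O(m\log(m\kappa))$ suffices for a polynomial budget when $\nu_0\le\nu\le m$. We have not determined whether the factor $\log^2T$ is needed, or whether the powers of $q$ in (3.4) are optimal.
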